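# Gap-Preserving State Abstraction for Programmable Reinforcement Learning Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that runs a hierarchical partial program would like to ignore most of its calling context and still find the best policy the program allows. Andre and Russell (2002) gave four conditions for doing so, the crucial one being that merged states have the same optimal actions. We show that under these conditions their equations can return a suboptimal policy, and that no polynomial-time method can replace the equations unless NP = RP. We then prove a safety theorem with a single condition: merged states have the same *action gaps*. The gaps are the unique solution of a linear program with one variable per abstract table entry. Given models of the subroutines, they can be computed in polynomial time, for any depth and any number of exits. A model-free algorithm converges to them with no Markov assumption on the abstraction. When calling contexts shift exit values only by constants, we also obtain polynomial-time learning at the minimax sample rate.

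## Introduction

A taxi driver at a junction needs to know rather little. If turning left saves two minutes, she should turn left, whether the rest of her shift will be good or bad. She might try to remember even less, namely that left is better, and forget the two minutes. This paper concerns the difference between these two kinds of forgetting.

In hierarchical reinforcement learning, a partial program constrains the agent, and the best policy that obeys it is called *hierarchically optimal* (Parr & Russell 1998). A subroutine may be called in exponentially many contexts, so a practical method must merge them. Dietterich (2000) did this at the price of a weaker notion of optimality. Andre and Russell (2002) split the value of an action into three parts, with the aim of keeping hierarchical optimality. Their main result (their Theorem 3) asks that the parts internal to a subroutine be preserved exactly, and that the external part be preserved well enough to leave the optimal actions unchanged. Their learning theorem adds conditions on the transition model.

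Later work has concentrated on the external part. Marthi, Russell, and Andre (2006) compute it at run time from exit distributions, and observe that terms independent of the action can be dropped. Their theorems say what must be represented, and they study learning experimentally. Policy caches (Hauskrecht *et al.* 1998; Parr 1998) and exit profiles (Wen *et al.* 2020) come with error bounds, but covering all exit values takes a grid exponential in the number of exits. Recursive Q-learning is proved to converge for single-exit subroutines and for deterministic dynamics (Hahn *et al.* 2022). In flat problems, it is safe to preserve optimal Q values and unsafe to preserve only optimal actions (Li, Walsh, & Littman 2006). Preserving Q values, however, forbids merging contexts with different futures.

Our first contribution is to determine what preserving the optimal actions achieves. It does not make Andre and Russell's equations safe. A repair exists for programs without loops. With one loop, it is NP-hard under randomized reductions to obtain even half the optimal value, although all their conditions hold.

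Our main contribution is a new safety theorem. Its only condition is that the abstraction preserve the amount by which each action falls short of the best one. This asks more of the external value than Andre and Russell do, so our theorem replaces theirs rather than containing it. In return, their conditions on the internal components disappear, as do the model conditions for convergence. To our knowledge, this gives the first polynomial-time guarantee for hierarchically optimal abstraction with loops, arbitrary depth, and arbitrarily many exits.

After some background, we extend the three-part decomposition to vector-valued rewards. We then examine the two kinds of abstraction, give the learning algorithms, and work through examples. All proofs are in the appendix.

## Background

An ALisp program is a Lisp program with choice points, subroutine calls, and primitive actions. Together with its environment, it defines a decision process on the finite set $\Omega$ of reachable choice states. We put a choice point, possibly with one option, before every primitive action and every call. A *step* is thus one primitive action or one call.

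Rewards lie in $[-1,1]$ and have mean $r(\omega,a)$. A discount factor $\beta$ is treated as termination with probability $1-\beta$ after each primitive action, so the transition probabilities $p(\omega'|\omega,a)$ may sum to less than one.

We make the usual assumption that some policy terminates almost surely, and that any stationary policy that does not has value $-\infty$ somewhere. Then $V^*$ is the unique solution of the Bellman equation, and the policies greedy for it are optimal and terminate (Bertsekas & Tsitsiklis 1991). These are the hierarchically optimal policies. The *gap* of an action is

$$g^*(\omega,a)=V^*(\omega)-Q^*(\omega,a)\ge 0 .$$

Let $\mu$ be the policy that chooses uniformly at random; it also terminates. Let $H\ge1$ be a known bound on the expected number of steps of optimal stationary policies from any state. Let $\bar H\ge H$ be such a bound for $\mu$. Note that $|V^*|\le H$ and $g^*\le 3H$.

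An *abstraction* $z$ maps each state to a *cell*, and states in a cell have the same options. A *table* has an entry for each of the $M$ cell–action pairs. A *cell policy* chooses one action per cell.

### Subroutine models

To discuss running time, we need a compact description of the problem. We use the recursive MDP format (see Hahn *et al.* 2022) with an acyclic call graph.

**Definition 1 (Modularity)** *An abstraction is modular iff each subroutine $h$ has its own cells and exits, and each action $a$ in a cell $s$ of $h$ behaves in one of two ways, whatever the underlying state.*

1. *It is primitive, earns $r(s,a)$ in expectation, and moves to a cell or exit $s'$ of $h$ with probability $p(s'|s,a)$.*
2. *It starts another subroutine in a fixed cell $s_0$. If that subroutine leaves by exit $x$, then $h$ resumes at a cell or exit $\rho_{s,a}(x)$.*

*The episode ends when the root subroutine exits.*

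These data form the *model*, whose size in bits is $n$. A state can now be identified with a pair $(c,s)$, where the *stack* $c$ lists the pending calls. We assume that every cell and exit of a subroutine is reachable under each of its stacks. This can be arranged by making one copy per entry cell and pruning. There are at most $n2^n$ states, and exponentially many do occur.

## Value Function Decomposition

Andre and Russell write $Q=Q_r+Q_c+Q_e$. The three parts cover the current action, the rest of the current subroutine, and everything afterward. We apply this split to the fixed policy $\mu$, and keep track of more than reward.

Let $\psi(\omega,a)\in\mathbb R^{1+M}$ describe what happens when $a$ is taken at $\omega$ and $\mu$ is followed thereafter. Its first coordinate is the expected total reward. The others count the expected uses of each cell–action pair, including the current one, as in the successor representation of Dayan (1993). Let $\psi(\omega)$ be the average of $\psi(\omega,a)$ over $a$, and put

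$$\alpha(\omega,a)=\psi(\omega,a)-\psi(\omega).$$

These vectors are defined for every abstraction.

For a modular abstraction they decompose. Let $w(s,a)$ be the part of $\psi$ accumulated before the current subroutine exits, and let $e(s,a)$ be the vector of exit probabilities. Write $w(s)$ and $e(s)$ for their averages over $a$. At an exit $x$, let $w(x)=0$ and let $e(x)$ be the unit vector for $x$.

For a primitive action, put $w_r(s,a)=(r(s,a),\mathbf 1_{s,a})$, where $\mathbf 1_{s,a}$ is a unit vector. For a call, put $w_r(s,a)=(0,\mathbf 1_{s,a})+w(s_0)$ and $p(s'|s,a)=\sum_{x:\rho_{s,a}(x)=s'}e_x(s_0)$. Then

$$w(s,a)=w_r(s,a)+\sum_{s'}p(s'|s,a)\,w(s'),\qquad e(s,a)=\sum_{s'}p(s'|s,a)\,e(s'),\tag{1}$$

$$\psi((c,s),a)=w(s,a)+\sum_x e_x(s,a)\,X_c(x).\tag{2}$$

Here $X_c(x)$ is the vector accumulated after leaving by exit $x$ under stack $c$. It is zero for the root, and a call changes it by

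$$X_{c\cdot(s,a)}(x)=w(\rho_{s,a}(x))+\sum_{x'}e_{x'}(\rho_{s,a}(x))\,X_c(x').\tag{3}$$

Equations 2 and 3 are a vector form of the recursion of Marthi *et al.* (2006). Because the policy is fixed, Equation 3 is affine in $X_c$. This will let us sum over all stacks without listing them.

## State Abstraction

### Preserving the optimal actions

Andre and Russell allow a separate abstraction for each component. Their P-, R-, and C-equivalence require $Q_r$ and $Q_c$ to agree across merged states. Their E-equivalence requires that each subroutine use one set of features for $Q_e$, and that

$$\arg\max_a Q^*(\omega,a)=\arg\max_a\,[\,Q_r^*(\omega,a)+Q_c^*(\omega,a)+Q_e^*(\tilde\omega,a)\,],$$

where $\tilde\omega$ is the canonical state merged with $\omega$. Their SSR-equivalence requires the transitions, the rewards, and the optimal action within a subroutine to depend only on the cell.

Their abstracted equations obtain a child's $Q_e$ from its parent's Q value. We read that value as the sum of the parent's three stored components, as their learning algorithm does. (If it meant the true $Q^*$, the equations would presuppose the answer.) The difficulty is that an error harmless to the parent's choices can still mislead the child.

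**Theorem 1** *There is a deterministic problem with three subroutines and P-, R-, C-, and E-equivalent abstractions on which Equations 4–7 of Andre and Russell (2002) yield half the optimal value.*

One might hope that better equations would work under the same conditions. It helps to isolate their essential content.

**Definition 2 (A-equivalence)** *An abstraction is A-equivalent iff states in the same cell have the same set of optimal actions.*

A modular, A-equivalent abstraction, used for every component, satisfies all five of their conditions. Indeed, some cell policy is optimal, and under any cell policy the local transitions, $Q_r$, and $Q_c$ depend only on the cell.

**Theorem 2** *Unless NP = RP, no randomized polynomial-time algorithm, given a modular A-equivalent model with nonnegative rewards, returns with probability at least $1/2$ a polynomial-time policy having at least half the optimal value. This holds even if $\beta=1/2$, optimal actions are unique, only the root has a loop, and each subroutine has at most one choice, which is binary.*

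The loop is necessary. Without it, a backward induction like that of Bagnell *et al.* (2003) applies, provided the canonical states are chosen correctly.

**Theorem 3** *Let $z$ be A-equivalent, and suppose $\Omega$ can be ordered so that every transition goes forward. Then a cell policy $\pi$ is hierarchically optimal iff it is greedy for $Q^\pi$ at the last state of each cell. For a modular model without loops, such a policy can be found with polynomially many arithmetic operations.*

### Safe state abstraction

For programs with loops, we retain the two minutes as well as the left turn.

**Definition 3 (G-equivalence)** *An abstraction is G-equivalent (gap equivalent) iff $g^*(\omega,a)$ depends only on $z(\omega)$ and $a$.*

We then regard $g^*$ as a table. Values, rewards, transition probabilities, and each of $Q_r,Q_c,Q_e$ may vary within a cell. The condition is suggested by the additive irrelevance lemma of Marthi *et al.* (2006).

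A table of gaps clearly suffices for acting. The problem is to find it, because it holds no values from which to make a Bellman backup.

Suppose that we refund the agent $\Delta(s,a)\ge0$ each time it takes $a$ in cell $s$. Refunding exactly the gap makes all policies equally good. This identity underlies the estimation of treatment regimes by Murphy (2003) and Robins (2004). We seek the *cheapest* refund with that effect, in the spirit of approximate linear programming (Schweitzer & Seidmann 1985; de Farias & Van Roy 2003).

Write $\bar\Delta=(1,\Delta)$. With refunds, $\mu$ has value $\psi(\omega)\cdot\bar\Delta$, and action $a$ has advantage $\alpha(\omega,a)\cdot\bar\Delta$. Choose any positive weights $\sigma(\omega)$ and $\nu(\omega,a)$, and set

$$f=\sum_\omega\sigma(\omega)\psi(\omega),\qquad G=\sum_{\omega,a}\nu(\omega,a)\,\alpha(\omega,a)\alpha(\omega,a)^{\top}.$$

In place of the abstracted Bellman equations, we use a linear program with $M$ variables and $M+1$ equalities:

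$$\text{minimize } f\cdot\bar\Delta\quad\text{subject to}\quad G\bar\Delta=0,\quad\Delta\ge0.\tag{4}$$

**Theorem 4 (Safety)** *If $z$ is G-equivalent, then $g^*$ is the unique solution of Program 4, for every choice of weights. Hence every policy that selects zero entries of the solution is hierarchically optimal. Conversely, if a feasible table has a zero in every cell, then $z$ is G-equivalent and that table is $g^*$.*

Theorem 4 does not assume modularity. Its converse shows that the hypothesis can be checked from the solution.

In practice we have approximations $\hat f$ and $\hat G$ whose entries are accurate to some $\zeta$. With $K=1+3HM$, we then solve

$$\text{minimize }\hat f\cdot\bar\Delta\quad\text{subject to}\quad\|\hat G\bar\Delta\|_\infty\le K\zeta,\quad 0\le\Delta\le3H.\tag{5}$$

Although $f$ and $G$ are sums over exponentially many states, Equation 3 lets us compute them in one pass down the call graph.

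**Theorem 5 (Planning)** *Given a modular G-equivalent model, a table within $\varepsilon$ of $g^*$ in every entry can be computed in time polynomial in $n$, $\log\bar H$, and $\log(1/\varepsilon)$.*

Choosing a smallest entry in each cell loses at most $2\varepsilon$ per step. It is exactly optimal when $2\varepsilon$ is below the smallest positive gap.

Equality of gaps cannot be weakened to proportionality. In Theorem 2, each subroutine has at most one nonzero gap, so its gap tables in different contexts are positive multiples of each other.

## The GapLP learning algorithm

Program 4 can also be learned without a model. GapLP runs pairs of independent episodes under $\mu$. In the first episode of a pair, let $Y_t\in\mathbb R^{1+M}$ hold the total reward and the cell–action counts from step $t$ onward. Primes denote the second episode, and $k(\omega)$ is the number of options at $\omega$. After the $m$th pair, GapLP does the following:

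- It updates $\hat f$, the average over pairs of $\sum_tY_t$.
- It updates $\hat G$, the average over pairs of
$$\sum_{t,u:\ \omega_t=\omega'_u}\Big(\mathbf 1[a_t=a'_u]-\frac1{k(\omega_t)}\Big)\,Y_t\,{Y'_u}^{\top}.$$
- It solves Program 5 with $\zeta=m^{-1/4}$, keeping its old table if the program is infeasible.

Apart from the current pair of episodes, it stores $O(M^2)$ numbers.

**Theorem 6 (Convergence of GapLP)** *If $z$ is G-equivalent, modular or not, then with probability one the table converges to $g^*$, and every policy choosing its smallest entries is eventually hierarchically optimal.*

Like the learning theorem of Andre and Russell, this is asymptotic, and convergence is slow if states rarely recur. We can give a rate under a more specific condition.

Take a modular model in which termination is represented as an exit that every caller passes upward, so that primitive transition probabilities sum to one. Let $V^*(c,x)$ be the optimal value after leaving by exit $x$ under stack $c$.

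**Definition 4 (O-equivalence)** *Such a model is O-equivalent (offset equivalent) iff, for any two stacks $c,c'$ of a subroutine, $V^*(c,x)-V^*(c',x)$ does not depend on the exit $x$.*

This implies G-equivalence. Suppose that the rewards and the call structure are known, and that we can sample the outcome of any primitive cell–action pair. Let $\hat p$ be the empirical distribution. We use a variable $v(s)$ for each cell and exit, with $v=0$ at the root's exits, and an offset $b(s,a)$ for each call. The constraints are

$$\begin{aligned}
&v(s)\ge r(s,a)+\textstyle\sum_{s'}\hat p(s'|s,a)\,v(s')-\kappa(s,a)&&\text{for primitive actions,}\\
&v(s)\ge v(s_0)+b(s,a),\quad v(\rho_{s,a}(x))=v(x)+b(s,a)\ \ \forall x&&\text{for calls.}
\end{aligned}\tag{6}$$

The confidence widths $\kappa$ are given in the appendix. Our estimate $\hat V(c,s)$ is the minimum of $v(s)+\sum_{(s',a')\in c}b(s',a')$ under these constraints.

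**Theorem 7 (Sample complexity)** *Let the model be O-equivalent, take $H$ to be at least the depth of the call graph, and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$,*

$$O\big(MH^3\varepsilon^{-2}\log(4M/\delta)\big)$$

*samples suffice to estimate $Q^*$ within $\varepsilon$ at all states and actions simultaneously. Any one estimate, and a table within $2\varepsilon$ of $g^*$, can be computed in time polynomial in $n$ and the number of samples.*

For sufficiently small $\varepsilon$ and $\delta$, the same order of samples is necessary to estimate $Q^*$ in a flat discounted MDP with $M$ state–action pairs and $H=1/(1-\beta)$ (Azar, Munos, & Kappen 2013). Such an MDP is a program with no calls, so the rate is optimal.

## Examples

In Dietterich's undiscounted taxi domain, `navigate` always ends at its target $t$ and changes nothing but the taxi's position. The abstraction $(x,y,t)$ is therefore G-equivalent on this subroutine, and nothing about the passenger need be stored there.

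G-equivalence also allows more than constant shifts. Suppose each of $D$ nested subroutines flips a coin and remembers the result. The innermost one chooses a road and then observes whether it rains, which is independent of the road. On the way back, subroutine $i$ earns $2^{-i}$ if it rained and its coin showed heads. The root pays according to the road taken. The value of rain then differs among exponentially many contexts, so they cannot be merged by preserving $Q_e$, even up to a constant shift of the exit values. The gap between the roads is the same in all of them. Program 4 exploits this without being told which variable is the weather.

## Discussion and Future Work

We have shown that preserving action gaps makes hierarchical state abstraction safe, learnable, and computationally useful, while preserving optimal actions leaves the problem NP-hard. The results are theoretical, and several questions remain.

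- *Sample complexity.* We do not know whether polynomial time and polynomially many samples can be achieved together under G-equivalence alone. Theorem 7 needs O-equivalence and a sampler for every cell.
- *Discounting.* Our theorems allow it, but discounting within a subroutine tends to scale gaps by a factor that depends on the context. Theorem 2 rules out a general treatment of such factors. Special cases may be tractable.
- *Several tables.* Merging separate abstractions into one can multiply their sizes. The argument for Theorem 4 identifies $g^*$ within any family of nonnegative refund functions that contains it, including sums of tables. Efficient algorithms for such families would be useful.

## Appendix: Proofs

### Proof of Theorem 1

Take $\beta=1$ and a bit $b$, initially 0.

- `root` calls `mid` and then takes an action that pays $b$.
- `mid` calls `leaf`, takes an action with no effect or reward, and returns.
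- `leaf` chooses between L, which pays $1/2$, and R, which pays 0 and sets $b=1$.

The optimal value is 1. Let every abstraction be the identity, except that the one for $Q_e$ omits $b$ throughout `mid`, with canonical value $b=0$. P-, R-, and C-equivalence are immediate. E-equivalence holds because `mid` has only one option at each point.

The stored $Q_e$ of `mid` after the call is computed at $b=0$, so it is 0. Its $Q_r$ and $Q_c$ there are also 0. Hence `leaf` receives $Q_e=0$ for both actions and chooses L, which earns $1/2$. ∎

### Proof of Theorem 2

By Valiant and Vazirani (1986), NP = RP if a randomized polynomial-time algorithm finds, with constant probability, the solution of any uniquely satisfiable Boolean formula.

Write such a formula as a NAND circuit. A gate with input bits $u,u'$ and output bit $u''$ is correct iff $u+u'+2u''+v=3$ for some bit $v$, which is then unique. Add an equation setting the circuit's output to 1. Combining the equations as the digits of a base-10 number produces no carries. We obtain one equation $\sum_{i=1}^k a_iy_i=t$, with nonnegative integer coefficients and a unique solution $y^*\in\{0,1\}^k$.

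Let $2^B>t+\sum_i a_i$, and draw $q$ uniformly from the first $16k^2B$ primes. A nonzero integer of magnitude below $2^B$ has fewer than $B$ prime divisors. So each $y\ne y^*$ satisfies the equation modulo $q$ with probability at most $\eta=1/(16k^2)$.

One-pass randomized verification of this kind is a known source of hardness for products of stochastic matrices (Condon 1993). We must also make $y_i^*$ optimal *after earlier mistakes*, and the loop will do this.

*The program.* Subroutine $h_{k+1}$ takes one primitive action, which draws $q$ and an independent uniform index $j\le k$. It returns $(q,0,j,0)$.

For $i\le k$, subroutine $h_i$ chooses a bit $y_i$ and calls $h_{i+1}$. On receiving $(q,m,j,b)$, it adds $a_iy_i$ to $m$ modulo $q$, replaces $b$ by $y_i$ if $j=i$, and returns the result.

The root holds a token $\tau$, initially empty, and repeats the following round. It calls $h_1$ and receives $(q,m,j,b)$. It takes a primitive action paying half of the *score*

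$$\mathbf 1[m\equiv t \bmod q]\;\big(1+\mathbf 1[\tau=(j,b)]\big),$$

and sets $\tau=(j,b)$.

Taking local variables as cells gives a modular model of polynomial size. With $\beta=1/2$, the value at any binary choice is one quarter of the expected sum of scores, discounted by $1/4$ per round. We measure values in scores.

*A-equivalence.* Let $\pi^*$ choose $y_i^*$ in $h_i$. Call a token $(j,b)$ true if $b=y_j^*$. This policy always passes the test and always produces a true token. Its value at the start of a round is therefore $J+\mathbf 1[\tau\text{ true}]/k$, for a constant $J\ge1$.

If $y$ differs from $y^*$ in $d(y)$ places, then spelling $y$ now and following $\pi^*$ afterward is worth

$$F(y)=E[\text{score}\mid y,\tau]+\frac14\Big(J+\frac1k-\frac{d(y)}{k^2}\Big).$$

Fix any token and any earlier choices $y_1,\dots,y_{i-1}$. Let $y$ complete them by $y_i^*,\dots,y_k^*$, and let $y'$ be $y$ with bit $i$ flipped. Since $y'\ne y^*$, its expected score is at most $2\eta$. Thus

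$$F(y)-F(y')\ge\frac1{4k^2}-2\eta>0 .$$

So $\pi^*$ is strictly greedy for its own values at every binary choice. It is therefore optimal, and $y_i^*$ is the unique optimal action of $h_i$ in every context.

*Recovering $y^*$.* A policy with half the optimal value has value at least $1/2$. Simulate its first two rounds, without termination, and let $P$ be the probability that it spells $y^*$ in one of them. Later rounds contribute at most $1/6$, so

$$\tfrac12\le\tfrac52(P+\eta)+\tfrac16 .$$

Since $\eta\le1/16$, we get $P>1/15$. The simulation finds $y^*$ with constant probability. ∎

### Proof of Theorem 3

An optimal policy is greedy everywhere. Conversely, suppose $\pi$ is greedy at the last state of each cell, and let $\omega$ be the last state at which it takes a suboptimal action. By A-equivalence that action is suboptimal throughout the cell, so $\omega$ is the last state of its cell. After $\omega$ the policy is optimal, so $Q^\pi(\omega,\cdot)=Q^*(\omega,\cdot)$. This contradicts greediness.

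To construct $\pi$, process the cells in decreasing order of their last states, choosing a greedy action at each. Every later state lies in a cell already processed.

In a modular model without loops, order each subroutine's cells topologically and its actions arbitrarily. Order states lexicographically as sequences $s_1,a_1,\dots,s_j,a_j,s$, with prefixes first. Calls, primitive steps, and returns all go forward. The last state of a cell is found by descending from the root, always taking the largest call from which the cell's subroutine can be reached. Its Q values follow from Equations 1–3 with $\pi$ in place of $\mu$. ∎

### Proof of Theorem 4

For a table $\Delta$, put $U(\omega)=\psi(\omega)\cdot\bar\Delta$ and $A(\omega,a)=\alpha(\omega,a)\cdot\bar\Delta$. By the definition of $\psi$,

$$A(\omega,a)=r(\omega,a)+\Delta(z(\omega),a)+\sum_{\omega'}p(\omega'|\omega,a)U(\omega')-U(\omega).\tag{7}$$

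Since $\bar\Delta^\top G\bar\Delta=\sum\nu A^2$ and $G$ is positive semidefinite, $G\bar\Delta=0$ iff $A\equiv0$.

Let $W=U-V^*$. Subtracting the identity $0=r+g^*+\sum pV^*-V^*$ from Equation 7 gives

$$\Delta(z(\omega),a)-g^*(\omega,a)=A(\omega,a)+W(\omega)-\sum_{\omega'}p(\omega'|\omega,a)W(\omega').\tag{8}$$

Along an optimal policy $g^*=0$. Summing Equation 8 along such a policy from $\omega$ therefore yields

$$W(\omega)=E\sum_t\big[\Delta(z(\omega_t),a_t)-A(\omega_t,a_t)\big].\tag{9}$$

Suppose $z$ is G-equivalent and take $\Delta=g^*$. The average of $A$ over actions is zero, so Equation 8 says that $W$ equals its expected next value under $\mu$. Since $\mu$ terminates, $W\equiv0$, and then $A\equiv0$. Thus $g^*$ is feasible, with objective $\sum\sigma V^*$.

Any feasible table has $W\ge0$ by Equation 9. Its objective is $\sum\sigma V^*+\sum\sigma W$, so it is optimal only if $W\equiv0$. Equation 8 then gives $\Delta=g^*$.

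For the converse, let $\Delta$ be feasible with a zero in every cell. Equation 7 says that $U=\max_a[r+\sum pU]$. Hence $U=V^*$, and Equation 8 gives $g^*(\omega,a)=\Delta(z(\omega),a)$. ∎

### A stability lemma

**Lemma** *Let $z$ be G-equivalent, and let $\hat f,\hat G$ be entrywise within $\zeta$ of $f,G$. Let $\lambda$ be the smallest of the weights $\sigma,\nu$, and put $\Lambda=\sum\sigma$ and $\theta=K\sqrt{2\zeta/\lambda}$. Then Program 5 is feasible, and every solution satisfies*

$$\|\Delta-g^*\|_\infty\le\theta+2(2K\zeta+\Lambda H\theta)/\lambda .$$

*Proof.* Tables in the box have $\|\bar\Delta\|_1\le K$, so $g^*$ is feasible. A solution has $\|G\bar\Delta\|_\infty\le2K\zeta$. Hence $\sum\nu A^2\le2K^2\zeta$, and $|A|\le\theta$ everywhere. Equation 9 gives $W\ge-H\theta$.

Comparing objectives with $g^*$ gives $\sum\sigma W\le2K\zeta$. The nonnegative terms $\sigma(\omega)(W(\omega)+H\theta)$ thus sum to at most $2K\zeta+\Lambda H\theta$. So $|W|\le(2K\zeta+\Lambda H\theta)/\lambda$, and Equation 8 finishes the proof. ∎

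### Proof of Theorem 5

Take all weights equal to 1, so that $\lambda=1$ and $\Lambda\le n2^n$. By the lemma, it suffices to compute $f$ and $G$ to an accuracy $\zeta$ with $\log(1/\zeta)=O(n+\log\bar H+\log(1/\varepsilon))$. Program 5 is then a linear program of polynomial bit size.

First solve Equation 1, from the leaves of the call graph upward. In each subroutine this is a linear system with matrix $I-P$, where $P$ is the transition matrix among its cells under $\mu$. Row sums of the inverse are expected numbers of steps, so $\|(I-P)^{-1}\|_\infty\le\bar H$.

Let $\xi_c$ be the vector consisting of a 1 followed by the entries of $X_c$. Equations 2 and 3 give matrices of polynomial size, independent of $c$, with

$$\xi_{c\cdot(s,a)}=T_{s,a}\xi_c,\qquad\alpha((c,s),a)=L_{s,a}\xi_c,\qquad\psi((c,s))=L_s\xi_c .$$

Let $\Gamma_h=\sum_c\xi_c\xi_c^\top$, summed over the stacks of $h$. For the root this is a single known term. Every other stack has a unique last call. Writing $h(s)$ for the subroutine containing $s$, we get

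$$\Gamma_h=\sum_{(s,a)\text{ calling }h}T_{s,a}\Gamma_{h(s)}T_{s,a}^\top,\qquad G=\sum_{s,a}L_{s,a}\Gamma_{h(s)}L_{s,a}^\top .$$

The first column of $\Gamma_h$ is $\sum_c\xi_c$. Applying $L_s$ to it and summing over cells gives $f$. (Sums of squares are used similarly to compare probabilistic automata; see Cortes, Mohri, & Rastogi 2007.)

It remains to bound the precision. The computation has $O(n)$ stages. Each consists of polynomially many sums and bounded-length products of polynomial-size matrices, and at most one inversion.

The entries of $w,e,T,L$ are $O(\bar H)$, and those of $\Gamma_h$ are at most $2^n\bar H^2$. Perturbing $P$ by $\zeta'\le1/(2\bar H)$ in the $\infty$-norm changes its inverse $(I-P)^{-1}$ by at most $2\bar H^2\zeta'$. So each stage multiplies small absolute errors by at most $2^n(n\bar H)^{O(1)}$. Rounding after each stage to $O(n^2+n\log\bar H+\log(1/\zeta))$ bits therefore achieves accuracy $\zeta$. ∎

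### Proof of Theorem 6

Let $d(\omega)>0$ be the expected number of visits to $\omega$ in an episode of $\mu$. By the Markov property,

$$E\sum_t\mathbf 1[\omega_t=\omega,a_t=a]\,Y_t=\frac{d(\omega)}{k(\omega)}\,\psi(\omega,a).$$

Hence $\hat f$ is unbiased for $f$ with $\sigma=d$. Since the two episodes are independent, the expectation of $\hat G$ is

$$\sum_\omega\frac{d(\omega)^2}{k(\omega)^2}\Big[\sum_a\psi(\omega,a)\psi(\omega,a)^\top-k(\omega)\psi(\omega)\psi(\omega)^\top\Big].$$

The bracket equals $\sum_a\alpha(\omega,a)\alpha(\omega,a)^\top$, so this is $G$ with $\nu=(d/k)^2$.

Episode lengths have geometric tails, so the averaged terms have finite variance. By the law of the iterated logarithm, almost surely all errors are eventually below $m^{-1/4}$. The lemma then gives $\Delta\to g^*$. Once the error is below half the smallest positive gap, only optimal actions are chosen. ∎

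### Proof of Theorem 7

*Offsets.* An optimal policy leaves a subroutine almost surely, and its behavior until then can be copied under any other stack. So shifting all exit values by a constant shifts $V^*$ and $Q^*$ throughout the subroutine by that constant. In particular, the model is G-equivalent.

Fix one stack $c_h$ for each subroutine, and put $v^*(s)=V^*(c_h,s)$ for its cells and exits. Then $V^*(c,s)=v^*(s)+o(c)$ for some offset $o(c)$, which is zero at the root. Since $V^*(c\cdot(s,a),x)=V^*(c,\rho_{s,a}(x))$,

$$o(c\cdot(s,a))-o(c)=v^*(\rho_{s,a}(x))-v^*(x).$$

This quantity depends on neither $c$ nor $x$; call it $b^*(s,a)$. The pair $(v^*,b^*)$ satisfies Constraints 6 with the true $p$ and $\kappa=0$, and its objective at each state is $V^*$.

*Concentration.* Put $\ell=\log(4M/\delta)$. Draw $m=\lceil C'H^3\ell/\varepsilon^2\rceil$ samples per primitive pair, where $C'$ is a large constant. Write $\mathrm{sd}$ for standard deviation under $\hat p(\cdot|s,a)$.

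Apply Hoeffding's inequality and the empirical Bernstein inequality (Maurer & Pontil 2009) to the fixed function $v^*$, which is bounded by $H$. For an absolute constant $C$, with probability at least $1-\delta/2$, every primitive pair satisfies

$$|(\hat p-p)\cdot v^*|\le\kappa_0:=CH\sqrt{\ell/m},\qquad|(\hat p-p)\cdot v^*|\le C\big(\mathrm{sd}(v^*)\sqrt{\ell/m}+H\ell/m\big).$$

Fix an optimal policy $\pi^*$, and let $T(\omega)\le H$ be its expected number of remaining steps. The depth is at most $H$, so $\log|\Omega|=O(H\ell)$. By Hoeffding's inequality and a union bound over states, with probability at least $1-\delta/2$ we have $|(\hat p-p)\cdot T|\le1/2$ at every state under $\pi^*$. Then $T\ge\frac12+\hat p\cdot T$, so $\pi^*$ takes at most $2H$ expected steps in the empirical model. Assume these events, and let $\hat E$ denote expectation for $\pi^*$ in that model.

*Error of the linear program.* Suppose $\kappa\ge|(\hat p-p)\cdot v^*|$ at every primitive pair, and set $\kappa=0$ at calls. We claim that

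$$0\le V^*(\omega)-\hat V(\omega)\le2\,\hat E\sum_t\kappa(s_t,a_t).\tag{10}$$

The left inequality holds because $(v^*,b^*)$ is feasible.

For the right one, take any feasible $(v,b)$ and put $R(c,s)=V^*(c,s)-v(s)-\sum_{(s',a')\in c}b(s',a')$. The equality constraints make $R$ invariant under returns and zero at termination. At a call chosen by $\pi^*$, $R$ is at most its value at the entry state. At a primitive action chosen by $\pi^*$, we have $R\le\hat p\cdot R+2\kappa$. Summing along the episode proves the claim.

*Two stages.* First use $\kappa=\kappa_0$ to estimate $V^*(c_h,s)$ for each cell and exit. By Inequality 10, the result $\tilde v$ is within $4H\kappa_0$ of $v^*$. Then use

$$\kappa(s,a)=C\big[(\mathrm{sd}(\tilde v)+4H\kappa_0)\sqrt{\ell/m}+H\ell/m\big].$$

Standard deviation is 1-Lipschitz in the supremum norm. These widths are therefore valid, and they are at most $C\,\mathrm{sd}(v^*)\sqrt{\ell/m}+O(H^2\ell/m)$.

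We finish with a total variance argument, following Azar *et al.* (2013). Along $\pi^*$, we have $|V^*-\hat p\cdot V^*|\le1+\kappa_0\le2$. So at each step, with $\mathrm{sd}=0$ at calls,

$$\mathrm{sd}(v^*)^2=\hat p\cdot(V^*)^2-(\hat p\cdot V^*)^2\le\hat p\cdot(V^*)^2-V^*(\omega)^2+4H .$$

Telescoping gives $\hat E\sum_t\mathrm{sd}(v^*)^2\le8H^2$. By Cauchy–Schwarz, $\hat E\sum_t\mathrm{sd}(v^*)\le4H^{3/2}$. Inequality 10 now bounds the error at every state by

$$O\big(\sqrt{H^3\ell/m}+H^3\ell/m\big)\le\varepsilon/2 .$$

One empirical backup of $\hat V$ estimates $Q^*$ within $\varepsilon/2+\kappa_0\le\varepsilon$. The estimates under the stacks $c_h$ give every gap within $2\varepsilon$. Each of these computations solves polynomially many linear programs of polynomial size. ∎

## References

[1] Andre, D., and Russell, S. J. 2002. State abstraction for programmable reinforcement learning agents. In *Proceedings of AAAI-02*.

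[2] Azar, M. G.; Munos, R.; and Kappen, H. J. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91:325–349.

[3] Bagnell, J. A.; Kakade, S.; Ng, A. Y.; and Schneider, J. 2003. Policy search by dynamic programming. In *Advances in Neural Information Processing Systems 16*.

[4] Bertsekas, D. P., and Tsitsiklis, J. N. 1991. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16:580–595.

[5] Condon, A. 1993. The complexity of the max word problem and the power of one-way interactive proof systems. *Computational Complexity* 3:292–305.

[6] Cortes, C.; Mohri, M.; and Rastogi, A. 2007. $L_p$ distance and equivalence of probabilistic automata. *International Journal of Foundations of Computer Science* 18:761–779.

[7] Dayan, P. 1993. Improving generalization for temporal difference learning: The successor representation. *Neural Computation* 5:613–624.

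[8] de Farias, D. P., and Van Roy, B. 2003. The linear programming approach to approximate dynamic programming. *Operations Research* 51:850–865.

[9] Dietterich, T. G. 2000. Hierarchical reinforcement learning with the MAXQ value function decomposition. *Journal of Artificial Intelligence Research* 13:227–303.

[10] Hahn, E. M.; Perez, M.;Schewe, S.; Somenzi, F.; Trivedi, A.; and Wojtczak, D. 2022. Recursive reinforcement learning. In *Advances in Neural Information Processing Systems 35*.

[11] Hauskrecht, M.; Meuleau, N.; Kaelbling, L. P.; Dean, T.; and Boutilier, C. 1998. Hierarchical solution of Markov decision processes using macro-actions. In *Proceedings of UAI-98*.

[12] Li, L.; Walsh, T. J.; and Littman, M. L. 2006. Towards a unified theory of state abstraction for MDPs. In *International Symposium on Artificial Intelligence and Mathematics*.

[13] Marthi, B.; Russell, S.; and Andre, D. 2006. A compact, hierarchically optimal Q-function decomposition. In *Proceedings of UAI-06*.

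[14] Maurer, A., and Pontil, M. 2009. Empirical Bernstein bounds and sample variance penalization. In *Proceedings of COLT-09*.

[15] Murphy, S. A. 2003. Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society, Series B* 65:331–355.

[16] Parr, R. 1998. Flexible decomposition algorithms for weakly coupled Markov decision problems. In *Proceedings of UAI-98*.

[17] Parr, R., and Russell, S. 1998. Reinforcement learning with hierarchies of machines. In *Advances in Neural Information Processing Systems 10*.

[18] Robins, J. M. 2004. Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics*. Springer.

[19] Schweitzer, P. J., and Seidmann, A. 1985. Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications* 110:568–582.

[20] Valiant, L. G., and Vazirani, V. V. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47:85–93.

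[21] Wen, Z.; Precup, D.; Ibrahimi, M.; Barreto, A.; Van Roy, B.; and Singh, S. 2020. On efficiency in hierarchical reinforcement learning. In *Advances in Neural Information Processing Systems 33*.
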